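# COUNTING LEAST-DISTANCES LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-line median of $n$ positively weighted points in the plane is a line that minimizes the weighted sum of Euclidean distances to the points. Megiddo and Tamir find one among the $O(n^2)$ lines through pairs of points. We show that, for suitable points and weights, a constant fraction of these lines are optimal simultaneously. The maximum number of 1-line medians is therefore $\Theta(n^2)$, and reporting all of them requires quadratic time. In our examples the ratio of the largest weight to the smallest is $O(n)$, and we prove that a ratio of this order is necessary.

**1. Introduction.** Let $p_1,\dots,p_n$ be distinct points in the plane with positive weights $w_1,\dots,w_n$. The *cost* of a line $L$ is $\sum_i w_i\,d(p_i,L)$, where $d$ is Euclidean distance, and a line of least cost is a *1-line median*. We ask how many 1-line medians one instance can have.

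Megiddo and Tamir [8] reduce the search for an optimal line to the $O(n^2)$ lines through two of the points, and examine these in $O(n^2\log n)$ time. Lee and Ching [5] lowered the time to $O(n^2)$. The rectilinear algorithm of [8] has been improved to linear time [13], so only the Euclidean case leaves room for progress. The number of optimal lines limits what any sharper necessary condition for optimality can achieve there.

Related problems suggest that this number should be small. The Weber point is unique unless the data are collinear. The rectilinear line problem splits into two convex problems [8], so it has at most two solutions unless it has infinitely many. A regular $n$-gon has at least $n/2$ Euclidean 1-line medians by symmetry, and we know of no earlier superlinear example. Moreover, an instance has only $3n$ real parameters, while each additional optimal line imposes an equation on them.

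We prove that there can nevertheless be $\Omega(n^2)$ optimal lines. More generally, for weights in $[1,H]$ with $1\le H\le n$, the maximum number is $\Omega(nH)$ and $O(n^{3/2}H^{1/2})$. Thus the quadratic candidate set of [8] is of the right order, and quadratic time is optimal for reporting *all* solutions of the weighted problem. We do not prove a time bound for finding a single solution. In §2 we solve a model problem in which a parabola replaces the Euclidean norm. In §3 we turn this solution into an exact Euclidean one, and in §4 we treat bounded weights.

**2. The parabolic problem.** The cost of the line $y=ax+b$ is a sum of absolute values of affine functions of $(a,b)$, divided by $\sqrt{1+a^2}$. For small slopes the denominator is close to $1+a^2/2$. We therefore begin with a sum of absolute values that lies above a parabolic cylinder and touches it on a whole grid. The arrangement behind it, a zigzag crossed by many light lines, follows the pattern of the zonotope constructions in [2], [11].

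Fix integers $m\ge k\ge4$ and put
$$\delta=\frac1{8k+4},\quad \sigma=4\delta,\quad \eta=\frac{\delta^2}{102},\quad \mu=\frac34-4\delta^2,\quad \nu=\frac56\delta^2,\quad K=10m+7 .$$
A *form* is a linear function of three variables $X,Y,Z$. Throughout we write $A=X+\delta Y$. The *model forms* are
$$
\begin{aligned}
P^0_h&=\mu(X-hZ), && h\in\mathbb Z,\ |h|\le m,\\
Q^0_h&=\nu(Y-hZ), && h\in\mathbb Z,\ |h|\le 2k,\\
T_h&=\tfrac14(X+\sigma Y-hZ), && h\in\mathbb Z+\tfrac12,\ |h|<m+1,\\
S^0_{s,h}&=\eta(sX+Y-hZ), && h\in\mathbb Z+\tfrac12,\ |h|<K,\quad s=-8,\dots,8 .
\end{aligned}
$$
There are $344m+4k+242$ of them, and no two are proportional, since $1/\sigma\ge9$. Let $G_0$ be the sum of their absolute values.

In the plane $Z=1$ we measure lengths in the $l_1$-norm of $(X,Y)$. Consider the grid and the parallelogram
$$\Gamma=\{(i,j)\in\mathbb Z^2:|i|\le m,\ |j|\le k\},\qquad \Pi=\{(X,Y):|A|\le m+\tfrac12,\ |Y|\le 2k+1\}.$$
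Note that $|A|<m+\frac18$ on $\Gamma$.

LEMMA 1. *There is a number $\kappa$, with $0<\kappa=O(m^2)$, for which the function $\Delta_0(X,Y)=G_0(X,Y,1)-\kappa-A^2$ and the model forms have the following properties.*

(a) *$\Delta_0$ vanishes on $\Gamma$, and $\Delta_0(z)\ge\frac14\delta^2\min\{\frac14,\operatorname{dist}(z,\Gamma)\}$ for $z\in\Pi$.*

(b) *On $\Pi$ we have $\Delta_0\le\frac3{16}$ where $Y=0$, and $\Delta_0\ge\frac14$ where $|Y|=2k+1$.*

(c) *Within distance $\delta/2$ of $(i,j)\in\Gamma$, every model form other than $P_i^0$ and $Q_j^0$ has absolute value at least $\eta/4$. The signs of these forms $P^0_h,Q^0_h,T_h,S^0_{s,h}$ are those of $i-h$, $j-h$, $i-h$, $si+j-h$, respectively.*

*Proof.* Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\beta(t)=\|t\|(1-\|t\|)$. For a positive integer $r$,
$$
\begin{aligned}
\sum_{h\in\mathbb Z,\ |h|\le r}|t-h|&=t^2+\beta(t)+r(r+1) &&(|t|\le r+1),\\
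\sum_{h\in\mathbb Z+1/2,\ |h|<r}|t-h|&=t^2-\|t\|^2+r^2 &&(|t|\le r+\tfrac12).
\end{aligned}
$$
In each identity both sides are continuous and piecewise linear, have the same slopes, and agree at $t=0$.

On $\Pi$ we have $|\delta Y|\le\frac14$. Hence $|X|\le m+\frac34$, $|X+\sigma Y|\le m+\frac54$ and $|sX+Y|\le K$, so the identities apply to all four families. Let
$$\kappa=\mu m(m+1)+2\nu k(2k+1)+\tfrac14(m+1)^2+17\eta K^2$$
be the sum of the constant terms. Since $\sum_s(sX+Y)^2=408X^2+17Y^2$, the square terms add up to
$$\tfrac34X^2+\delta^2Y^2+\tfrac14(X+\sigma Y)^2=A^2+\tfrac14\sigma^2Y^2 .$$
Consequently, on $\Pi$,
$$\Delta_0=\mu\beta(X)+\nu\beta(Y)+\tfrac14\left(\sigma^2Y^2-\|X+\sigma Y\|^2\right)-\eta\sum_s\|sX+Y\|^2. \tag{1}$$
This vanishes on $\Gamma$, because $|\sigma j|\le\frac12-2\delta$ for $|j|\le k$.

The function $\|t\|^2$ has period 1 and Lipschitz constant 1. Therefore $\|X+\sigma Y\|^2\le\|\sigma Y\|^2+\|X\|$ and $\|sX+Y\|^2\le s^2\|X\|+\|Y\|$. Also $\beta(t)\ge\|t\|/2$. Substituting these bounds in (1) gives $\|X\|$ the coefficient $\frac18-6\delta^2\ge\frac14\delta^2$ and $\|Y\|$ the coefficient $\frac14\delta^2$. Thus
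$$\Delta_0\ge\tfrac14\delta^2\left(\|X\|+\|Y\|\right)+\tfrac14\left(\sigma^2Y^2-\|\sigma Y\|^2\right), \tag{2}$$
and both summands are nonnegative.

If $\|X\|+\|Y\|\ge\frac14$, then (2) gives (a). Otherwise the nearest integer point $(i,j)$ has $|i|\le m$. If $|j|\le k$, this point belongs to $\Gamma$ and (a) follows again. If $|j|>k$, then $\sigma|Y|\ge\sigma(k+\frac34)=\frac12+\delta$, so the second summand of (2) is at least $\delta/4$. This proves (a).

Part (b) follows from (1) when $Y=0$, and from (2) when $|\sigma Y|=1$.

For (c), evaluate $X-h$, $Y-h$, $X+\sigma Y-h$ and $sX+Y-h$ at $(i,j)$. Apart from the two exceptions, they have the stated signs and absolute values at least $1$, $1$, $2\delta$ and $\frac12$. A displacement of length at most $\delta/2$ changes the first three by at most $\delta/2$ and the last by at most $4\delta\le\frac19$. ∎

**3. The Euclidean problem.** We now prove the main result.

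THEOREM 1. *For all integers $m\ge k\ge4$ there is a set of at most $500m$ distinct, positively weighted points in the plane with exactly $(2m+1)(2k+1)$ Euclidean 1-line medians. The weights are within a factor $2000k$ of one another, and all coordinates and weights are rational numbers of $O(\log m)$ bits.*

Lemma 1 by itself yields only approximate ties, and when $k$ is large there are far more errors to remove than parameters to adjust. We will arrange that the errors are the values of a single polynomial of bounded degree on $\Gamma$. Slight changes in the forms $S^0_{s,h}$ can then cancel all of them together.

Put $\varepsilon=(2m)^{-C}$ and $\lambda=1/(2\varepsilon^2)$, where $C$ is a large absolute integer constant. We write $O^*(\varepsilon^2)$ for a quantity bounded in absolute value by $(2m)^{C'}\varepsilon^2$, where $C'$ is an absolute constant independent of $C$. Only finitely many constants $C'$ occur, and $C$ is chosen last.

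A vector $\ell=(X,Y,Z)$ with $(A,Z)\ne(0,0)$ will represent the line
$$Zy-2\varepsilon Ax-2\varepsilon(X-\delta Y)=0$$
in the $(x,y)$-plane. Every line has such a representation, unique up to scaling. For $p=(x,y)$, denote the left side by $\varphi_p(\ell)$. The distance from $p$ to the line is $|\varphi_p(\ell)|/N(\ell)$, where
$$N(\ell)=\sqrt{Z^2+4\varepsilon^2A^2}.$$
The forms $Z$, $A$ and $X-\delta Y$ are a basis, and the first two vanish at $e=(\delta,-1,0)$. Hence every form $\varphi$ with $\varphi(e)\ne0$ equals $\pm w\varphi_p$ for a unique point $p$ and the weight
$$w=|\varphi(e)|/(4\varepsilon\delta). \tag{3}$$
A list of such forms is thus an instance of our problem. If $F$ is the sum of their absolute values, the cost of a line is $F(\ell)/N(\ell)$.

The intended optimal lines are
$$\ell_{ij}=(X_{ij},Y_{ij},Z_{ij})=\left(i\,d_j,\ \ j\,c_i,\ \ c_id_j-4\varepsilon^2\delta ij\right),\qquad (i,j)\in\Gamma,$$
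where $c_i=1-\varepsilon^2i^2$ and $d_j=1-\varepsilon^2\delta^2j^2$. We replace $P_h^0$ and $Q_h^0$ by
$$P_h=\mu\left(c_h^2X-4\varepsilon^2\delta h^2Y-hc_hZ\right),\qquad Q_h=\nu\left(d_h^2Y-4\varepsilon^2\delta h^2X-hd_hZ\right).$$
The coefficients change by $O^*(\varepsilon^2)$, and $\ell_{ij}=(i,j,1)+O^*(\varepsilon^2)$.

The forms $P_h$ and $Q_h$ represent the points of the unit circle at angles $4\arctan(\varepsilon h)$ and $\pi+4\arctan(\varepsilon\delta h)$. This is the classical way to obtain points with rational mutual distances (compare [1]). Here it removes the square root from $N$.

LEMMA 2. *The following identities hold for all $i,j$.*

(a) $P_i(\ell_{ij})=Q_j(\ell_{ij})=0$.

(b) $\lambda N(\ell_{ij})=\lambda Z_{ij}+(i+\delta j)^2$.

(c) *$B_{ij}(\ell_{ij})=1$ for a form $B_{ij}$ whose coefficients are fixed rational polynomials in $i,j,\varepsilon,\delta$, of total degree at most 7 in $i,j$.*

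*Proof.* Part (a) is a direct substitution. For (b), observe that
$$Z_{ij}+2\varepsilon\sqrt{-1}\,(X_{ij}+\delta Y_{ij})=(1+\sqrt{-1}\,\varepsilon i)^2(1+\sqrt{-1}\,\varepsilon\delta j)^2 .$$
Taking moduli gives $N(\ell_{ij})=(1+\varepsilon^2i^2)(1+\varepsilon^2\delta^2j^2)$, which equals $Z_{ij}+2\varepsilon^2(i+\delta j)^2$.

For (c), let
$$U=\varepsilon^2i(1+c_i)X+4\varepsilon^2\delta iY+c_iZ,\qquad U'=4\varepsilon^2\delta jX+\varepsilon^2\delta^2j(1+d_j)Y+d_jZ .$$
Substitution gives $U(\ell_{ij})=d_j$ and $U'(\ell_{ij})=c_i$. The number $t=\varepsilon^2\delta ij$ satisfies $4t=c_id_j-Z_{ij}$ and $t^2=(1-c_i)(1-d_j)$. Hence the form
$$B_{ij}=U'+(1-c_i)U+\tfrac14t\,(c_iU-Z)$$
takes the value $c_i+(1-c_i)d_j+t^2=1$ at $\ell_{ij}$. Its coefficients have degree at most 7 in $i,j$. ∎

LEMMA 3. *There are forms $S_{s,h}$, with coefficients within $O^*(\varepsilon^2)$ of those of $S^0_{s,h}$, such that the sum $G$ of the absolute values of all $P_h,Q_h,T_h,S_{s,h}$ satisfies*
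$$G(\ell_{ij})=\kappa Z_{ij}+(i+\delta j)^2\qquad\text{for all }(i,j)\in\Gamma. \tag{4}$$

*Proof.* For $(i,j)\in\Gamma$, and with $\operatorname{sgn}0=0$, define the form
$$\Phi_{ij}=\sum_h\operatorname{sgn}(i-h)P_h+\sum_h\operatorname{sgn}(j-h)Q_h+\sum_h\operatorname{sgn}(i-h)T_h+\sum_{s,h}\operatorname{sgn}(si+j-h)S^0_{s,h}$$
and the error
$$E(i,j)=\kappa Z_{ij}+(i+\delta j)^2-\Phi_{ij}(\ell_{ij}).$$

We first show that $E$ is given by a polynomial. For a polynomial $f$, choose a polynomial $g$ of one higher degree with $g(h+\frac12)-g(h-\frac12)=f(h)$. For integers $t$ with $|t|\le r$, telescoping gives
$$
\begin{aligned}
\sum_{h\in\mathbb Z,\ |h|\le r}\operatorname{sgn}(t-h)f(h)&=g(t-\tfrac12)+g(t+\tfrac12)-g(r+\tfrac12)-g(-r-\tfrac12),\\
\sum_{h\in\mathbb Z+1/2,\ |h|<r}\operatorname{sgn}(t-h)f(h)&=2g(t)-g(r)-g(-r).
\end{aligned}
$$
The coefficients of our forms have degree at most 4 in $h$, and $|si+j|\le9m<K$. So on $\Gamma$ the coefficients of $\Phi_{ij}$ are polynomials of degree at most 5 in $i,j$. The entries of $\ell_{ij}$ have degree at most 4. Thus $E$ agrees on $\Gamma$ with a fixed rational polynomial in $i,j,m,k,\delta,\varepsilon^2$, of degree at most 9 in $i,j$.

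If we set $\varepsilon=0$, this polynomial takes the value $-\Delta_0(i,j)=0$ on $\Gamma$, by Lemma 1. We may therefore delete all its terms that do not contain $\varepsilon$. From now on $E$ denotes the resulting polynomial in $i,j$. Its coefficients are $O^*(\varepsilon^2)$.

Next we use a standard fact about ridge functions [10]. For $r\le16$, the powers $(si+j)^r$ with $s=-8,\dots,8$ span the homogeneous polynomials of degree $r$ in $i,j$, as the Vandermonde determinant shows. Hence every polynomial of degree at most 16 is a sum of univariate polynomials in the 17 quantities $si+j$, and a fixed rational linear map produces such a decomposition. Applying it to the three coefficients of the form $E(i,j)B_{ij}$ gives
$$E(i,j)B_{ij}=\sum_{s=-8}^{8}R_s(si+j).$$
Here $R_s(t)$ is a form whose coefficients are polynomials in $t$, and they are $O^*(\varepsilon^2)$ for $|t|\le K$.

For integers $t$, let $\tilde R_s(t)=R_s(t)$ if $|t|<K$, and let $\tilde R_s(\pm K)=0$. Define
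$$S_{s,h}=S^0_{s,h}+\tfrac12\left(\tilde R_s(h+\tfrac12)-\tilde R_s(h-\tfrac12)\right).$$
Telescoping once more, we obtain $\sum_h\operatorname{sgn}(t-h)(S_{s,h}-S^0_{s,h})=R_s(t)$ for integers $t$ with $|t|<K$.

The value at $\ell_{ij}$ of each form in $G$ is within $O^*(\varepsilon^2)$ of the value of its model form at $(i,j,1)$. By Lemma 1(c) and Lemma 2(a), its sign is the one used in $\Phi_{ij}$. Hence
$$G(\ell_{ij})=\Phi_{ij}(\ell_{ij})+E(i,j)B_{ij}(\ell_{ij})=\Phi_{ij}(\ell_{ij})+E(i,j),$$
which is (4). ∎

*Proof of Theorem 1.* The instance consists of the forms in $G$ and the two forms
$$V_\pm=\frac{\lambda-\kappa}{2}\,Z\pm\left(\frac{\lambda-\kappa}{2}\cdot\frac{A}{m+\frac14}+\delta^2Y\right).$$
Since $\lambda>\kappa$, the sum of all the absolute values is
$$F=G+\max\left\{(\lambda-\kappa)|Z|,\ \left|\frac{(\lambda-\kappa)A}{m+\frac14}+2\delta^2Y\right|\right\}. \tag{5}$$

Put $z_{ij}=(X_{ij},Y_{ij})/Z_{ij}=(i,j)+O^*(\varepsilon^2)$. At $(z_{ij},1)$ we have $|A|\le m+\frac3{16}$ and $2\delta^2|Y|\le1$, so the first entry of the maximum is the larger. By (4) and Lemma 2(b), $F(\ell_{ij})=\lambda N(\ell_{ij})$. The $(2m+1)(2k+1)$ distinct lines $\ell_{ij}$ therefore all have cost exactly $\lambda$. We show that every other line costs more.

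Suppose first that $|A|\le(m+\frac12)|Z|$, and scale so that $Z=1$. For $z=(X,Y)$ let
$$q(A)=\lambda\left(\sqrt{1+4\varepsilon^2A^2}-1\right),\qquad \Delta(z)=G(z,1)-\kappa-q(A).$$
By (5), $F-\lambda N\ge\Delta$. We know that $\Delta(z_{ij})=0$, and it suffices to prove that $\Delta>0$ elsewhere in the strip $|A|\le m+\frac12$. In this strip $q(A)=A^2+O^*(\varepsilon^2)$ and $q'(A)=2A+O^*(\varepsilon^2)$. In particular, $\Delta=\Delta_0+O^*(\varepsilon^2)$ on $\Pi$.

Let $v$ be a vector with $0<|v|\le\delta/4$. We compare, term by term, the increment of $\Delta$ from $z_{ij}$ to $z_{ij}+v$ with the increment of $\Delta_0$ from $(i,j)$ to $(i,j)+v$. The forms $P_i,Q_j$ vanish at $z_{ij}$ and their models vanish at $(i,j)$, so each contributes the absolute value of its linear part at $v$. By Lemma 1(c), every other form keeps a constant sign, equal to that of its model, and contributes its linear part at $v$ with that sign. In both cases the corresponding contributions differ by $O^*(\varepsilon^2)|v|$. The estimate for $q'$ gives the same bound for the last term. By Lemma 1(a),
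$$\Delta(z_{ij}+v)=\Delta_0((i,j)+v)+O^*(\varepsilon^2)|v|\ge\tfrac18\delta^2|v|>0 .$$

A point of $\Pi$ that is farther than $\delta/4$ from every $z_{ij}$ is at least $\delta/8$ from $\Gamma$. There $\Delta_0\ge\delta^3/32$, and so $\Delta>0$.

To cover the rest of the strip, fix $A$ and let $Y$ vary. Then $\Delta$ is a convex function of $Y$. By Lemma 1(b), its values at $Y=\pm(2k+1)$ are positive and exceed its value at $Y=0$. It is therefore positive for all $|Y|\ge2k+1$.

Now suppose that $|A|>(m+\frac12)|Z|$, a case that includes the vertical lines. Scale so that $|A|=1$. Then $|Z|<1$ and $|X|\le1+|Y|$. The forms $Q_h^0$ alone give $G_0\ge\nu(4k+1)|Y|\ge4\delta^2|Y|$. Hence
$$G=G_0+O^*(\varepsilon^2)(1+|Y|)\ge2\delta^2|Y|-1 .$$
Using the second entry of the maximum in (5), and the fact that $C$ is large, we get
$$F\ge\frac{\lambda-\kappa}{m+\frac14}-1>\lambda\left(\frac1{m+\frac12}+2\varepsilon\right)\ge\lambda N .$$
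Thus the lines $\ell_{ij}$ are the only optimal ones.

It remains to check the data. There are $344m+4k+244\le500m$ forms. At $e$, the forms $P_h^0,Q_h^0,T_h,S^0_{s,h},V_\pm$ have absolute values
$$\mu\delta,\qquad \nu,\qquad \tfrac34\delta,\qquad \eta|s\delta-1|,\qquad \delta^2 .$$
After the perturbation all these values lie in $[\eta/2,\delta]$. By (3), every form represents a weighted point, and the ratio of any two weights is at most $2\delta/\eta=204(8k+4)\le2000k$.

The points are distinct because no two forms are proportional. For the forms in $G$ this is inherited from the model forms. The forms $V_\pm$ are not proportional to each other, and their ratio of $Z$-coefficient to value at $e$ is far larger in absolute value than that of any other form.

Finally, all coefficients of the forms are rational, with numerators and denominators of size $m^{O(1)}$. The same then holds for the coordinates and weights. ∎

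The points can also be put in general position. Those not among the $P_h,Q_h$ lie on no optimal line. Replace each of them by two points of half the weight, placed symmetrically about it and sufficiently close. No line becomes cheaper, and the optimal lines keep their cost. The unsplit points lie on a circle, so generic displacements leave no three points collinear. The number of points and the weight ratio at most double.

Furthermore, each line $\ell_{ij}$ becomes the *unique* optimum after an arbitrarily small change of the instance. Shrink the plane by a factor $1-t$ in the direction perpendicular to it. This multiplies the cost of the lines parallel to it by $1-t$ and that of all other lines by a larger factor, and the lines $\ell_{ij}$ have distinct slopes. So for $k=m$, even a list of pairs that need only supply one optimal line must have quadratic length if it is to remain valid under small perturbations.

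**4. The problem with bounded weights.** Let $M(n,H)$ be the largest number of 1-line medians of a set of at least two and at most $n$ distinct points with weights in $[1,H]$. The next theorem shows that $M(n,H)$ is of order $n^2$ exactly when $H=\Omega(n)$. Its upper bound is a weighted version of Lovász's argument for halving lines [6].

THEOREM 2. *For $n\ge3$ and every $H\ge1$ we have $M(n,H)\le\binom n2$. If $H\le n$, then*
$$10^{-6}\,nH\le M(n,H)\le3n^{3/2}H^{1/2}.$$

*Proof.* It is known that every 1-line median contains two of the points (see [7]); we recall the reason. If a line contains at most one of them, rotate it about that point, or about any of its points if it contains none. For small angles $\theta$ the cost has the form $u\cos\theta+v\sin\theta$ with $u>0$. This is strictly concave at $\theta=0$, so the line is not optimal. The first assertion follows.

For the lower bound when $H<8000$, take a regular $n$-gon with unit weights. The rotated copies of an optimal line have at least $n/2$ directions. When $H\ge8000$, apply Theorem 1 with $m=\lfloor n/500\rfloor$ and $k=\lfloor H/2000\rfloor$, and rescale the weights.

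For the upper bound, consider an instance with $n$ points and total weight $W\le nH$. Rotate and number the points so that $x_1<\dots<x_n$. To each optimal line assign the smallest index $i$ and the largest index $j$ of a point on it. Then $i<j$, and the pair determines the line. We claim that for each $g$, at most $2W$ optimal lines have $i\le g<j$.

For a slope $a$ not determined by two of the points, order the points by increasing $y-ax$. In this order, give them consecutive subintervals of $[0,W]$ with lengths equal to their weights. Let $f_\tau(a)$ be the length of the part of $[0,\tau]$ that belongs to points of index greater than $g$. When $a$ increases past the slope of a line through several points, the order of those points changes from increasing to decreasing index. Hence $f_\tau$ is nondecreasing.

Consider an optimal line with $i\le g<j$. Its points occupy an interval $[\alpha,\alpha']$, and those of index at most $g$ and greater than $g$ have total weights $w',w''\ge1$. Neither open side of an optimal line has weight more than $W/2$, since otherwise a translation would lower the cost. So $[\alpha,\alpha']$ contains $W/2$ and has length at least 2. One of the two numbers $\tau=(W\pm1)/2$ therefore lies in it at distance at least $\frac12$ from both ends. At the slope of the line, $f_\tau$ jumps by
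$$\min\{\tau-\alpha,\ \alpha'-\tau,\ w',\ w''\}\ge\tfrac12 .$$
Parallel lines occupy intervals with disjoint interiors, so no jump is counted twice. The sum of the two functions $f_\tau$ stays in $[0,W]$, and the claim follows.

Summing over $g$, the differences $j-i$ add up to at most $2Wn$. For any $r>0$, at most $nr$ optimal lines have $j-i\le r$, and at most $2Wn/r$ have $j-i>r$. With $r=\sqrt{2W}$ the total is at most $3n\sqrt W$. ∎

COROLLARY. *For arbitrary positive weights, reporting all Euclidean 1-line medians of $n$ points takes $\Theta(n^2)$ time in the worst case on a real RAM.*

*Proof.* By Theorem 1 with $k=m$, the output can have size $\Omega(n^2)$. For the known upper bound, rotate so that the $x_i$ are distinct, and build the arrangement of the lines $b=y_i-ax_i$ in $O(n^2)$ time [3]. The function $\sum_iw_i|y_i-ax_i-b|$ is affine on each cell, and one term changes sign between adjacent cells. A traversal therefore gives the squared costs of all vertices in $O(n^2)$ time. ∎

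We end by comparing these results with earlier lower bounds and examples. Yamamoto, Kato, Imai and Imai [12] proved an $\Omega(n\log n)$ bound for finding one optimal line in an algebraic model of computation; the corollary concerns the different task of finding all of them. The closest constructions are the zonotopes of Bern et al. [2], extended to all dimensions by Rörig, Witte and Ziegler [11]. The least cost of a line with a given unit normal is the support function of a central plane section of the zonotope $\sum_i[-w_i(p_i,1),\,w_i(p_i,1)]$. Those papers show that such a section can have $\Omega(n^2)$ sides, so the cost can have quadratically many breakpoints. Optimal lines correspond only to the sides that touch the largest inscribed circle, and Theorem 1 shows that $\Omega(n^2)$ sides can do so. For equal weights and points in general position, Dey's bound on $k$-sets [4] limits the number of optimal lines to $O(n^{4/3})$, and a further saving for halving lines has been announced in [9]. We do not know whether equal weights permit a superlinear number of optimal lines, or what the order of $M(n,H)$ is when $H=o(n)$.
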